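# Sharp convergence rates of the inexact PAM method for Wasserstein barycenters with unknown supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wasserstein barycenter with $m$ unknown support points and unknown weights solves a nonconvex cubic program. Qian and Pan proposed an inexact proximal alternating minimization (iPAM) method for this program and proved its convergence under a level boundedness hypothesis, without a rate. We remove the hypothesis and determine the worst-case rate, which is governed by the number $q$ of weights that vanish in the limit. The iterates converge linearly if $q=0$, at the rate $k^{-1/(2^{q+1}-2)}$ if $1\le q\le m-2$, and at the rate $k^{-1}$ if $q=m-1$. Each rate is attained in the plane, even with exact subproblem solutions. For almost all input probabilities, every run converges at least at the rate $k^{-1}$. These results follow from sharp Kurdyka–Łojasiewicz exponents, which we compute. We also show that scaling the proximal term by the weights makes the computed barycenter converge linearly on every instance.

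## 1 Introduction

Images and documents are often represented by finitely supported probability distributions. D2-clustering [12] groups such data in the manner of K-means, with the Wasserstein barycenter in place of the mean. The barycenter is allowed a fixed number $m$ of support points, which we call *atoms*. Since both their locations and their weights are unknown, each centroid computation is a large nonconvex problem.

The usual methods alternate between transport plans and locations; see Cuturi and Doucet [7], Ye et al. [19] and Yang et al. [18]. Qian and Pan [13] added proximal terms to both steps and allowed a relative error in the transport step. Their main theorem [13, Theorem 1] says that, if a certain level set is bounded, the iterates have finite length and converge to a critical point. It gives no rate.

The closest later results concern settings in which weights cannot vanish. Portales, Cazelles and Pauwels [11] proved convergence of the iterates of Lloyd's algorithms for one distribution with a globally subanalytic density. Qiao et al. [14] obtained eventual linear convergence for a decentralized relaxed centroid iteration, in an analysis with fixed uniform weights and exact transport plans. To our knowledge, the rate of iPAM for the problem with free weights has not been determined.

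Our main contribution is to determine it. Let $U^k$ be the iterates and $\Psi$ the objective. We prove that $U^k$ converges to a critical point $\widehat U$ for all data and all starting points. If $q$ weights of $\widehat U$ are zero, the following bounds hold (Theorem 4.1). None of them can be improved in any dimension $d\ge2$ (Section 5).

| Zero weights | KL exponent at $\widehat U$ | $\Vert U^k-\widehat U\Vert$ | $\Psi(U^k)-\Psi(\widehat U)$ |
|---|---|---|---|
| $q=0$ | $1/2$ | linear | linear |
| $1\le q\le m-2$ | $1-2^{-q-1}$ | $O(k^{-1/(2^{q+1}-2)})$ | $O(k^{-2^q/(2^q-1)})$ |
| $q=m-1\ge1$ | $2/3$ | $O(k^{-1})$ | $O(k^{-3})$ |

Thus for $m\ge3$ the worst-case rate is exactly $k^{-1/(2^{m-1}-2)}$. The exponents do not involve the dimension, the number of distributions or their support sizes. The bounds of the last row also hold at every local minimizer and, for almost all input probabilities, at every critical point. Finally, a mass-weighted proximal term gives linear convergence of the barycenter with a ratio that does not depend on the data (Theorem 4.2).

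The passage from a Kurdyka–Łojasiewicz (KL) exponent to a rate is standard [1, 2, 3], so the difficulty is to find the exponent. The results of Li and Pong [10] for piecewise quadratic functions do not cover our cubic objective. The general bound of D'Acunto and Kurdyka [8] for a cubic in $D$ variables is $1-1/(3\cdot6^{D-1})$, and here $D$ grows with the size of the data.

Our proof combines face identification, in the spirit of Burke and Moré [4], with an induction that loses one square root at each step. That induction is modeled on the error bounds of Wang and Pang [17] and Sturm [16]; see [20] for related KL exponents of convex models. Chains of repeated squares are the classical extremal examples for such bounds [9, 16]. For the lower bound we realize such a chain by planar transport constraints, and we use a center manifold to show that the algorithm can follow it.

Section 2 collects preliminaries, and Section 3 describes the model and the method. Section 4 proves the upper bounds, and Section 5 proves that they are attained.

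## 2 Notation and preliminaries

All norms are Euclidean or Frobenius norms, and $e$ is a vector of ones. For a closed convex set $\Omega$, we write $\delta_\Omega$ for its indicator function and $\mathcal N_\Omega$ for its normal cone. For a block vector $u=(u_1,\dots,u_m)$, we put $u_I=(u_i)_{i\in I}$. The letters $c,C$ denote positive constants that may change between occurrences. We write $A\asymp B$ if $cB\le A\le CB$. Constants in convergence rates may depend on the instance and on the run.

### 2.1 Kurdyka–Łojasiewicz property

**Definition 2.1.** Let $\partial h$ be the limiting subdifferential of a proper lower semicontinuous function $h$. A point $\bar U$ is *critical* if $0\in\partial h(\bar U)$. The function has *KL exponent* $\theta\in[0,1)$ at $\bar U$ if
$$
(h(U)-h(\bar U))^\theta\le C\operatorname{dist}(0,\partial h(U))
$$
for all $U$ near $\bar U$ at which $h(U)-h(\bar U)$ is positive and sufficiently small.

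We write exponents as $\theta=1-1/p$. The next lemma is a form of the rate estimate in [1].

**Lemma 2.1.** *Let $E_k\downarrow0$, and suppose that $\|U^{k+1}-U^k\|^2\le C(E_k-E_{k+1})$ for large $k$. Then, for large $k$ and all $l>k$,*
$$
\sum_{j=k}^{l-1}\|U^{j+1}-U^j\|\le C\sqrt{(l-k)E_k}.\tag{2.1}
$$
*If also $E_k^{1-1/p}\le C\|U^k-U^{k-1}\|$ for large $k$, where $p>2$, then*
$$
E_k=O(k^{-p/(p-2)}),\qquad \sum_{j\ge k}\|U^{j+1}-U^j\|=O(k^{-1/(p-2)}).
$$

*Proof.* The Cauchy–Schwarz inequality gives (2.1). For the rest we may assume that all $E_k$ are positive. With $\beta=1-2/p$, the hypotheses give $E_{k-1}\ge E_k(1+cE_k^\beta)$. Hence
$$
E_k^{-\beta}-E_{k-1}^{-\beta}\ge E_k^{-\beta}\big(1-(1+cE_k^\beta)^{-\beta}\big)\longrightarrow c\beta>0,
$$
so $E_k=O(k^{-1/\beta})$. Now sum (2.1) over the intervals $[2^jk,2^{j+1}k)$, $j\ge0$. ∎

### 2.2 Semialgebraic selections and center manifolds

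We use two standard facts.

**Fact A** ([5], [6]). Sets defined by first-order formulas in semialgebraic data are semialgebraic. A semialgebraic set with empty interior has measure zero. A semialgebraic set-valued map whose domain has nonempty interior admits a $C^1$ selection on some nonempty open set.

**Fact B** (center manifold theorem [15, Theorem III.7]). Let $T$ be a smooth local diffeomorphism with $T(0)=0$ and $DT(0)=\operatorname{diag}(A',1)$, where $A'$ has no eigenvalue of modulus one. Then there is a $C^1$ curve $\Gamma(s)$, with last coordinate $s$ and $\Gamma(0)=0$, such that $T(\Gamma(s))=\Gamma(\chi(s))$ for small $|s|$. Here $\chi(s)$ is the last coordinate of $T(\Gamma(s))$.

## 3 The barycenter problem and the inexact PAM method

### 3.1 Wasserstein barycenter with unknown supports

Let $P^t=\{(a_j^t,b_j^t)\}_{j=1}^{n_t}$, $t=1,\dots,N$, be probability distributions on $\mathbb R^d$, with all $b_j^t>0$. Put $b=(b^1,\dots,b^N)$. The unknowns are the locations $x=(x_1,\dots,x_m)$, the weights $w\in\mathbb R^m$ and the plans $\mathcal Z=[Z^1\cdots Z^N]$, where $Z^t\in\mathbb R^{m\times n_t}$. Write $z=(\mathcal Z,w)$ and $U=(z,x)$, and define
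$$
\mathbb Y=\{z: Z^te=w\ \text{for all }t\},\qquad \mathcal Az=((Z^t)^{\mathsf T}e)_{t=1}^N,\qquad \Omega=\{z\in\mathbb Y:\mathcal Z\ge0,\ \mathcal Az=b\}.
$$
The barycenter problem is to minimize $\Psi(z,x)=f(z,x)+\delta_\Omega(z)$, where
$$
f(z,x)=\frac1N\sum_{t,i,j}Z^t_{ij}\|x_i-a_j^t\|^2=\langle\Phi(x),z\rangle
$$
and $\Phi(x)=\nabla_zf(z,x)$. This is the function $\Psi$ of [13]. Since $f$ is smooth,
$$
\partial\Psi(z,x)=\big(\Phi(x)+\mathcal N_\Omega(z)\big)\times\{\nabla_xf(z,x)\}\qquad(z\in\Omega).\tag{3.1}
$$
Atom $i$ is called *empty* at $U$ if $w_i=0$. For $z\in\Omega$, this means that row $i$ of $\mathcal Z$ is zero.

Given reference locations $\bar x$, define a linear map $r=(r_1,\dots,r_m)$ by
$$
r_i(z)=\frac1N\sum_{t,j}Z_{ij}^t(a_j^t-\bar x_i).
$$
For $z\in\mathbb Y$ and $x=\bar x+u$, expanding the squares gives
$$
f(z,x)-f(z,\bar x)=\sum_i\big(w_i\|u_i\|^2-2\langle r_i(z),u_i\rangle\big),\qquad \nabla_{x_i}f(z,x)=2(w_iu_i-r_i(z)).\tag{3.2}
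$$
Consequently,
$$
f(z,x)-f(z,\bar x)+\sum_iw_i\|u_i\|^2=\langle\nabla_xf(z,x),u\rangle.\tag{3.3}
$$
A point $(\bar z,\bar x)$ is critical exactly when $\bar z$ minimizes $f(\cdot,\bar x)$ over $\Omega$ and $r(\bar z)=0$.

### 3.2 Inexact PAM method

**Algorithm 1 (iPAM).** Fix $\sigma\in[0,1)$, $0<\underline\alpha\le\overline\alpha$, $0<\underline\rho\le\overline\rho$, and any $U^0$. For $k=0,1,\dots$, choose $\alpha_k\in[\underline\alpha,\overline\alpha]$ and $\rho_k\in[\underline\rho,\overline\rho]$, and perform two steps.

1. Find $z^{k+1}\in\Omega$ and an error $\xi^k$ with $\|\xi^k\|\le\sigma\alpha_k\|z^{k+1}-z^k\|$ such that
$$
\xi^k-\alpha_k(z^{k+1}-z^k)\in\Phi(x^k)+\mathcal N_\Omega(z^{k+1}).\tag{3.4}
$$
2. With $\rho_{k,i}=\rho_k$, set
$$
x^{k+1}=\operatorname*{argmin}_x\Big\{f(z^{k+1},x)+\frac12\sum_i\rho_{k,i}\|x_i-x_i^k\|^2\Big\}.
$$

**Remark 3.1.** **(a)** Inclusion (3.4) says that $z^{k+1}$ minimizes $f(z,x^k)-\langle\xi^k,z\rangle+\frac{\alpha_k}2\|z-z^k\|^2$ over $\Omega$. The error criterion of [13] implies ours with $\sigma=1/4$, so all runs considered there are covered.

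**(b)** By *weighted iPAM* we mean Algorithm 1 with $\rho_{k,i}=\rho_kw_i^{k+1}$, where atoms with $w_i^{k+1}=0$ are left in place. Its second step is the relaxed centroid update of Cuturi and Doucet [7].

**(c)** In both versions, $x_i^{k+1}=x_i^k$ if $w_i^{k+1}=0$. Otherwise, let $\mu_i^k=(Nw_i^{k+1})^{-1}\sum_{t,j}Z_{ij}^{t,k+1}a_j^t$ be the centroid of the mass assigned to atom $i$. Then
$$
x_i^{k+1}-\mu_i^k=\vartheta_{k,i}(x_i^k-\mu_i^k),\qquad \vartheta_{k,i}=\frac{\rho_{k,i}}{\rho_{k,i}+2w_i^{k+1}}.\tag{3.5}
$$

We end the section with an identification lemma. Let $G_z$ be the smallest face of the polytope $\Omega$ that contains $z$. Call a face $G$ *flat* at $\bar U=(\bar z,\bar x)$ if $\bar z\in G$ and $f(\cdot,\bar x)$ is constant on $G$.

**Lemma 3.1.** *For every $\bar U\in\Omega\times\mathbb R^{md}$ there is $\delta>0$ with the following property. If $z\in\Omega$, $\|(z,x)-\bar U\|\le\delta$ and $\operatorname{dist}(0,\Phi(x)+\mathcal N_\Omega(z))\le\delta$, then $G_z$ is flat at $\bar U$.*

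*Proof.* The finitely many faces that miss $\bar z$ are at positive distance from it, so $\bar z\in G_z$ for small $\delta$. Let $\Pi$ be the orthogonal projection onto the span of $G_z-z$. Since $z$ lies in the relative interior of $G_z$, this projection annihilates $\mathcal N_\Omega(z)$. Therefore $\|\Pi\Phi(\bar x)\|\le C\delta$. As the face varies, the left side takes finitely many values, so it is zero when $\delta$ is small. ∎

## 4 Convergence analysis of Algorithm 1

We begin with the basic properties of the iterates.

**Lemma 4.1.** *The following statements hold for iPAM and for weighted iPAM.*

*(i) The sequence $\{U^k\}$ is bounded.*

*(ii) For $k\ge1$,*
$$
\Psi(U^k)-\Psi(U^{k+1})\ge(1-\sigma)\underline\alpha\|z^{k+1}-z^k\|^2+\frac12\sum_i\rho_{k,i}\|x_i^{k+1}-x_i^k\|^2.
$$
*In particular, $\Psi(U^k)$ decreases to some $\Psi^*\ge0$.*

*(iii) Put $E_k=\Psi(U^k)-\Psi^*$ and $\vartheta_k=\max\{\vartheta_{k,i}:w_i^{k+1}>0\}$. Then $E_{k+1}\le\vartheta_k^2E_k$ for all large $k$.*

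*Proof.* **(i)** The set $\Omega$ is compact. By (3.5), $x_i^k$ stays in the convex hull of $x_i^0$ and the points $a_j^t$.

**(ii)** Testing (3.4) against $z^k-z^{k+1}$ gives
$$
f(z^k,x^k)-f(z^{k+1},x^k)\ge(1-\sigma)\alpha_k\|z^{k+1}-z^k\|^2.
$$
Add the inequality obtained by comparing $x^{k+1}$ with $x^k$ in Step 2.

**(iii)** Let $\phi_k=\min_xf(z^{k+1},x)$. We claim that $\phi_k\le\Psi^*$ for large $k$. If not, take a subsequence on which $\phi_k>\Psi^*$ and $(z^{k+1},x^k)\to(\bar z,\bar x)$. Since $\Psi(U^{k+1})\le f(z^{k+1},x^k)\le\Psi(U^k)$, we have $f(\bar z,\bar x)=\Psi^*$. By (ii), the left side of (3.4) tends to zero. Lemma 3.1 then gives $f(z^{k+1},\bar x)=\Psi^*$ far along the subsequence, a contradiction.

Next, $f(z^{k+1},x)=\phi_k+\sum_iw_i^{k+1}\|x_i-\mu_i^k\|^2$, where the sum is over positive weights. By (3.5) and the claim,
$$
\Psi(U^{k+1})\le\vartheta_k^2f(z^{k+1},x^k)+(1-\vartheta_k^2)\phi_k\le\vartheta_k^2\Psi(U^k)+(1-\vartheta_k^2)\Psi^*.\qquad∎
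$$

**Lemma 4.2.** *For iPAM, $\operatorname{dist}(0,\partial\Psi(U^{k+1}))\le C\|U^{k+1}-U^k\|$.*

*Proof.* As in [13], the two optimality conditions and (3.1) give
$$
\big(\Phi(x^{k+1})-\Phi(x^k)+\xi^k-\alpha_k(z^{k+1}-z^k),\ \rho_k(x^k-x^{k+1})\big)\in\partial\Psi(U^{k+1}).
$$
The map $\Phi$ is Lipschitz on bounded sets, so Lemma 4.1(i) completes the proof. ∎

We now come to the central estimate. A critical point $\bar U=(\bar z,\bar x)$ is said to satisfy **condition (S)** if the following holds for every flat face $G$ and every atom $i$ that is empty at $\bar U$:

> If some $z\in G$ has $w_i>0$ and $r_i(z)=0$, then some $z'\in G$ has $w_i'>0$ and $r(z')=0$.

**Lemma 4.3.** *Let $\bar U$ be a critical point with $q$ empty atoms. Then $\Psi$ has KL exponent $1-1/p$ at $\bar U$, where $p=2^{q+1}$. If (S) holds, it also has KL exponent $2/3$ there.*

*Proof.* Fix a small $\delta\in(0,1]$ for which Lemma 3.1 holds. Consider $U=(z,x)$ with $z\in\Omega$ and $\|U-\bar U\|\le\delta$, and put
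$$
u=x-\bar x,\qquad E=\Psi(U)-\Psi(\bar U),\qquad \nu=\operatorname{dist}(0,\partial\Psi(U)).
$$
Assuming $E>0$, we must prove $E\le C\nu^{p/(p-1)}$, and $E\le C\nu^{3/2}$ under (S). Since $E$ is bounded, we may assume $\nu\le\delta$. Then $G=G_z$ is flat. There are finitely many faces, so the constants and the required smallness of $\delta$ may depend on $G$.

*Step 1: an inequality on the whole face.* Since $\mathcal N_\Omega(z)$ is orthogonal to $G-z$,
$$
|f(z',x)-f(z,x)|\le\nu\|z'-z\|\qquad(z'\in G).\tag{4.1}
$$
Flatness and (3.3) give $E\le\nu\|u\|\le\nu$. Combining this with (3.2) and (4.1), we obtain
$$
\sum_i\big(w_i'\|u_i\|^2-2\langle r_i(z'),u_i\rangle\big)\le C\nu\qquad(z'\in G).\tag{4.2}
$$

*Step 2: propagation to empty atoms.* Let $I_0=\{i:\bar w_i>0\}$, and define
$$
I_{s+1}=I_s\cup\{i:\ \text{some }z'\in G\text{ has }w_i'>0\text{ and }r_l(z')=0\text{ for all }l\notin I_s\}.
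$$
These sets depend only on $G$ and $\bar U$. Once two consecutive sets agree, the sequence is constant, so $I_{q+1}=I_q$.

For each $i\in I_{s+1}\setminus I_s$, fix a point $z'$ as in the definition. Inequality (4.2) at this point gives $\|u_i\|^2\le C(\nu+\|u_{I_s}\|)$. Put $t_s=\nu+\|u_{I_s}\|$. Since $\nu,\|u\|\le1$, it follows that $t_{s+1}^2\le Ct_s$, and hence
$$
t_q\le Ct_0^{2/p}.\tag{4.3}
$$

*Step 3: removal of the remaining atoms.* Let $K$ be the complement of $I_q$. We claim that there is $z'\in G$ with
$$
w_K'=0,\qquad\|z-z'\|\le C\nu.\tag{4.4}
$$
Let $G'$ and $G''$ be the convex hulls of the vertices of $G$ with $w_K=0$ and with $w_K\ne0$, respectively. The first contains $\bar z$. If the second is empty, take $z'=z$.

Otherwise, write $z=(1-\tau)z'+\tau z''$ with $z'\in G'$, $z''\in G''$ and $\tau\in[0,1]$. Every point of $G''$ has $w_K\ne0$. Because $I_{q+1}=I_q$, the map $r_K$ does not vanish on $G''$. By compactness, $\|r_K\|\ge2c_0$ on $G''$ for some $c_0>0$. The rows of $z'$ indexed by $K$ are zero. So for $\delta\le c_0$, formula (3.2) yields
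$$
\nu\ge\|\nabla_{x_K}f(z,x)\|=2\tau\big\|(w_i''u_i-r_i(z''))_{i\in K}\big\|\ge2c_0\tau.
$$
This proves (4.4).

By (4.1) and (4.4), $|f(z,x)-f(z',x)|\le C\nu^2$. Moreover, $\|\nabla_xf(z',x)\|\le C\nu$ and $\nabla_{x_K}f(z',x)=0$. For small $\delta$ we also have $w_i'\ge\bar w_i/2$ for $i\in I_0$. Applying (3.3) at $z'$ therefore gives
$$
E+c\|u_{I_0}\|^2\le C\nu t_q.\tag{4.5}
$$

*Step 4: conclusion.* By (4.3), (4.5) and Young's inequality,
$$
E+c\|u_{I_0}\|^2\le C\nu t_0^{2/p}\le\frac c2t_0^2+C\nu^{p/(p-1)}\le c\|u_{I_0}\|^2+c\nu^2+C\nu^{p/(p-1)},
$$
with the same $c$ throughout. Since $p/(p-1)\le2$ and $\nu\le1$, the first assertion follows.

Suppose now that (S) holds. For each $i\in I_q$ there is a fixed point of $G$ with $w_i>0$ and $r=0$. Indeed, for $i\in I_0$ take $\bar z$, and for the other indices apply (S) to the point chosen in Step 2. At these points (4.2) gives $\|u_{I_q}\|^2\le C\nu$. Then (4.5) gives $E\le C\nu^{3/2}$. ∎

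**Lemma 4.4.** *Condition (S) holds*

*(i) at every local minimizer of $\Psi$;*

*(ii) at every critical point with $m-1$ empty atoms;*

*(iii) at every critical point, if $b\notin\mathcal E$. Here $\mathcal E$ is a semialgebraic null subset of the product of the $N$ probability simplices, depending only on $m$ and the points $a_j^t$.*

*Proof.* **(i)** Let $G$ be flat. For $z\in G$ near $\bar z$ and $x$ near $\bar x$, we have $f(z,x)\ge\Psi(\bar U)=f(z,\bar x)$. Hence $r(z)=0$. By linearity, $r$ vanishes on $G$.

For the other parts we make a common reduction. The *support* of $z$ is the set of nonzero entries of $\mathcal Z$. Let $S$ be the support of $\bar z$, and let $\mathbb Y_S$ consist of the elements of $\mathbb Y$ supported in $S$. Given $G,i,z$ as in (S), let $R\in\mathbb Y$ be obtained from $z$ by setting all rows and weights other than the $i$th to zero. Then $r(R)=0$.

Suppose that $Y\in\mathbb Y_S$ and $\mathcal AY=\mathcal AR$. For small $\varepsilon>0$, the point $z'=\bar z+\varepsilon(R-Y)$ belongs to $\Omega$. Its support lies in that of $(\bar z+z)/2\in G$. Faces of $\Omega$ are obtained by setting entries to zero, so $z'\in G$. Thus
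$$
f(R-Y,\bar x)=0,\qquad w_i'>0,\qquad r(z')=-\varepsilon r(Y).\tag{4.6}
$$
It suffices to find one such $Y$ with $r(Y)=0$.

**(ii)** If $l$ is the only nonempty atom, then $S$ is all of row $l$. Obtain $Y$ by moving the nonzero row and weight of $R$ to position $l$. Since $r_i(R)=0$, formula (3.2) gives
$$
f(Y,\bar x)=f(R,\bar x)+w_i\|\bar x_l-\bar x_i\|^2.
$$
By (4.6), $\bar x_l=\bar x_i$, and so $r(Y)=0$.

**(iii)** Let $\mathbb B$ be the space of vectors $(\beta^1,\dots,\beta^N)$, $\beta^t\in\mathbb R^{n_t}$, whose blocks have equal sums. Drop the normalization of $b$ and let it range over the positive vectors of $\mathbb B$. Let $B_1$ be the union, over all support patterns $S$, of those spaces $\mathcal A\mathbb Y_S$ that are proper subspaces of $\mathbb B$. If $b\notin B_1$, the support $S$ of every feasible point satisfies $\mathcal A\mathbb Y_S=\mathbb B$.

Let $B_2$ be the set of positive $b\notin B_1$ for which there exist a critical point $(\bar z,\bar x)$, with support $S$, and a nonnegative $R\in\mathbb Y$ with $r(R)=0$, such that
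$$
f(R-Y,\bar x)=0\ \text{ and }\ r(Y)\ne0\qquad\text{whenever }Y\in\mathbb Y_S,\ \mathcal AY=\mathcal AR.\tag{4.7}
$$
By the reduction, (S) can fail only if $b\in B_1\cup B_2$. This union is a semialgebraic cone, and we take $\mathcal E$ to be its normalized section. By Fact A, it remains to show that $B_2$ has empty interior in $\mathbb B$.

Suppose otherwise. By Fact A, we can choose $\bar z,\bar x,R$ as $C^1$ functions of $b$ on an open set. After shrinking it, the supports of $\bar z$ and $R$ are constant. Fix $b_0$ in this set and restrict the functions to the line
$$
b(s)=b_0+s\,\mathcal AR(b_0).
$$
Dots will denote derivatives at $s=0$. We have $\dot{\bar z}\in\mathbb Y_S$ and $\mathcal A\dot{\bar z}=\mathcal AR(0)$. Since $\mathcal A\mathbb Y_S=\mathbb B$, there is a $C^1$ curve $Y(s)\in\mathbb Y_S$ with
$$
\mathcal AY(s)=\mathcal AR(s),\qquad Y(0)=\dot{\bar z}.
$$
Put $D(s)=R(s)-Y(s)$. By (4.7), $f(D(s),\bar x(s))=0$ for small $|s|$.

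From now on all quantities are evaluated at $s=0$. For small $\varepsilon>0$, the point $\bar z+\varepsilon D$ minimizes $f(\cdot,\bar x)$ over $\Omega$, and its support is $S\cup\operatorname{supp}R$. The vector $\dot D\in\mathbb Y$ is supported in this set and satisfies $\mathcal A\dot D=0$. Thus both $\dot D$ and $-\dot D$ are feasible directions at that minimizer, and $f(\dot D,\bar x)=0$. Differentiating $f(D(s),\bar x(s))=0$ and using $r(R)=0$ now gives
$$
\langle r(Y),\dot{\bar x}\rangle=0.
$$
On the other hand, differentiating $\nabla_xf(\bar z(s),\bar x(s))=0$ gives $r_i(Y)=\bar w_i\dot{\bar x}_i$ for every $i$. Hence $\sum_i\bar w_i\|\dot{\bar x}_i\|^2=0$, and therefore $r(Y)=0$. This contradicts (4.7). ∎

We can now prove the main result.

**Theorem 4.1.** *Let $\{U^k\}$ be generated by Algorithm 1, for arbitrary data and an arbitrary starting point.*

*(i) The sequence has finite length and converges to a critical point $\widehat U=(\widehat z,\widehat x)$ of $\Psi$.*

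*(ii) Let $q$ be the number of empty atoms of $\widehat U$. If $q\ge1$, then, with $p=2^{q+1}$,*
$$
\|U^k-\widehat U\|=O(k^{-1/(p-2)}),\qquad\Psi(U^k)-\Psi(\widehat U)=O(k^{-p/(p-2)}).\tag{4.8}
$$

*(iii) The bounds (4.8) hold with $p=3$ if $q=m-1$, or if $\widehat U$ is a local minimizer, or if $b$ lies outside the null set $\mathcal E$.*

*(iv) Suppose that $q=0$ or, more generally, that each weight with limit zero is eventually equal to zero. Let $\widehat w_{\min}$ be the smallest positive weight of $\widehat U$. For every $\vartheta$ with $\overline\rho/(\overline\rho+2\widehat w_{\min})<\vartheta<1$,*
$$
\|U^k-\widehat U\|=O(\vartheta^k),\qquad\Psi(U^k)-\Psi(\widehat U)=O(\vartheta^{2k}).
$$

*Proof.* **(i)** By Lemma 4.1, the set of cluster points is nonempty and compact, $\Psi$ equals $\Psi^*$ on it, and
$$
\|U^{k+1}-U^k\|^2\le C(E_k-E_{k+1})\qquad(k\ge1).\tag{4.9}
$$
By Lemma 4.2 and (3.1), every cluster point is critical. A KL exponent remains valid when it is increased, so Lemma 4.3 gives the exponent $1-1/p$ with $p=2^{m+1}$ at every cluster point. Finitely many of the corresponding neighborhoods cover the cluster set, and their union contains $U^k$ for large $k$. Lemma 4.2 then yields
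$$
E_k^{1-1/p}\le C\|U^k-U^{k-1}\|\qquad\text{for large }k.\tag{4.10}
$$
Lemma 2.1 gives finite length, and hence convergence.

**(ii), (iii)** Since $U^k\to\widehat U$, inequality (4.10) holds whenever $1-1/p$ is a KL exponent at $\widehat U$. Apply Lemmas 4.3, 4.4 and 2.1.

**(iv)** The hypothesis gives $\vartheta_k\le\vartheta$ for large $k$. Lemma 4.1(iii) yields $E_k=O(\vartheta^{2k})$. By (4.9), the steps are $O(\vartheta^k)$, and summing them completes the proof. ∎

**Remark 4.1.** Part (i) is the conclusion of [13, Theorem 1], where the set $\{U:f(U)\le f(U^0)\}$ is assumed bounded. As defined there, this set is never bounded, because $f$ does not depend on $w$. Even its feasible part is unbounded as soon as it contains a point with an empty atom. The elementary Lemma 4.1(i) replaces that hypothesis; the substance of the theorem lies in the rates.

The weighted version avoids sublinear convergence of the barycenter.

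**Theorem 4.2.** *Let $\{U^k\}$ be generated by weighted iPAM, and put $\vartheta=\overline\rho/(\overline\rho+2)$. Then $E_{k+1}\le\vartheta^2E_k$ for all large $k$. The plans, the weights and the locations of all atoms with positive limiting weight converge with error $O(\vartheta^k)$. Every cluster point of $\{U^k\}$ is critical.*

*Proof.* Here $\vartheta_k=\rho_k/(\rho_k+2)\le\vartheta$, so Lemma 4.1(iii) gives the first assertion. By Lemma 4.1(ii), both $\|z^{k+1}-z^k\|$ and $(w_i^{k+1})^{1/2}\|x_i^{k+1}-x_i^k\|$ are $O(\vartheta^k)$. This gives the second. Finally, $\nabla_{x_i}f(U^{k+1})=\rho_kw_i^{k+1}(x_i^k-x_i^{k+1})\to0$, and we may pass to the limit in (3.4) along any convergent subsequence of $\{x^k\}$. ∎

## 5 Worst-case examples

In this section Algorithm 1 is run exactly: $\xi^k=0$, $\alpha_k\equiv\alpha$ and $\rho_k\equiv\rho$, with arbitrary $\alpha,\rho>0$.

**Theorem 5.1.** *Let $d\ge2$ and $1\le q\le m-1$. Put $p=2^{q+1}$ if $q\le m-2$, and $p=3$ if $q=m-1$. There exist distributions and a feasible starting point such that the iterates converge to a critical point $\bar U$ with exactly $q$ empty atoms, and*
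$$
\|U^k-\bar U\|\asymp k^{-1/(p-2)},\qquad\Psi(U^k)-\Psi(\bar U)\asymp k^{-p/(p-2)}.\tag{5.1}
$$
*No number smaller than $1-1/p$ is a KL exponent at $\bar U$.*

The last assertion follows from (5.1), since a smaller exponent would give a faster rate by (4.10) and Lemma 2.1. By (3.5), a run stays in any plane containing the data and the initial locations. It therefore suffices to prove (5.1) for $d=2$.

### 5.1 The case $1\le q\le m-2$

**Step 1: the distributions.** Label $q+2$ atoms by $+,-,1,\dots,q$, and put
$$
\bar x_\pm=(0,\pm1),\qquad\bar x_l=(l,0),\qquad a(l,\pm)=\Big(l,\pm\frac{l^2+1}2\Big)\qquad(1\le l\le q).
$$
The atoms nearest to $a(l,\pm)$ are exactly $l$ and $\pm$. Those nearest to $(-1,0)$ are exactly $+$ and $-$. Place the other $m-q-2$ atoms at distinct points, far enough away to preserve these statements.

Let $\epsilon_l$ be the sign $+$ for even $l$ and $-$ for odd $l$. Take $N=2q$. Each distribution has $q$ *main points* and at most one *extra point*, all of a small mass $\eta>0$:

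- The main points of $P^1$ are $a(l,\epsilon_l)$, $1\le l\le q$. It has no extra point.
- For $2\le t\le q$, the main points of $P^t$ are $a(l,\epsilon_l)$ for $l\ne t$, together with $a(t,-\epsilon_t)$. Its extra point is $a(t-1,\epsilon_t)$.
- For $1\le t\le q$, the main points of $P^{q+t}$ are the reflections of those of $P^t$ in the horizontal axis. Its extra point is $(-1,0)$.

Assign each $a(l,\pm)$ to atom $\pm$, and split $(-1,0)$ equally between $+$ and $-$. Put $\omega=1/(m-q)$.

For each distribution and each sign, add one more point and assign it to the atom of that sign. Choose its mass and location so that this atom receives total mass $\omega$ with centroid $\bar x_\pm$. As $\eta\to0$, the added point tends to $\bar x_\pm$. Fix $\eta$ so small that its mass is positive and atom $\pm$ is its unique nearest atom. Finally, give every distribution a point of mass $\omega$ at each far atom, assigned to that atom.

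We have defined probability distributions and a feasible point $\bar z$ with $r(\bar z)=0$. All mass is sent to nearest atoms. Hence $\bar U=(\bar z,\bar x)$ is critical, and its empty atoms are $1,\dots,q$. The face $G$ of minimizers of $f(\cdot,\bar x)$ consists of the feasible plans that use only nearest atoms.

**Step 2: the objective on $G$.** Consider the solutions of $z\in\mathbb Y$, $\mathcal Az=b$ that use only nearest atoms, without sign constraints. We show that they form an affine space parametrized by $\lambda=(w_1,\dots,w_q)$.

In $P^1$, atom $l$ takes mass $\lambda_l$ from its main point. Therefore
$$
w_\pm(\lambda)=\omega-\sum_{l:\epsilon_l=\pm}\lambda_l.
$$
In $P^t$ with $2\le t\le q$, the only free quantity is the mass that atom $t-1$ takes from the extra point. The required value of $w_{\epsilon_t}$ forces this mass to be $\lambda_t$. Atom $t-1$ then takes $\lambda_{t-1}-\lambda_t$ from its main point. In $P^t$ with $t>q$, the only free quantity is the split of $(-1,0)$, and $w_+$ determines it.

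The solutions are thus $z(\lambda)=\bar z+L\lambda$, with $L$ linear and injective. For small $\lambda$,
$$
z(\lambda)\in G\iff\lambda_1\ge\dots\ge\lambda_q\ge0.\tag{5.2}
$$

The contributions of reflected main points to $r_l$ cancel, leaving only the transfer to the extra point of $P^{l+1}$ when $l<q$. With $\lambda_{q+1}=0$, this gives
$$
r_l(z(\lambda))=\big(0,(-1)^{l+1}\kappa_l\lambda_{l+1}\big),\qquad\kappa_l=\frac{l^2+1}{2q}.
$$
Write $(r_+,r_-)(z(\lambda))=\sum_l\lambda_lh_l$ with $h_l\in\mathbb R^4$. The sum $\sum_i(r_i(z)+w_i\bar x_i)$ is the mean of the data, so it does not depend on $\lambda$. At $\lambda=(1,0,\dots,0)$ this gives $r_++r_-=\bar x_--\bar x_1$. In particular, $h_1\ne0$.

Keep the far atoms fixed, and restrict the other locations to
$$
x_\pm=\bar x_\pm+u_\pm,\qquad x_l=\bar x_l+\big(0,(-1)^{l+1}y_l\big).
$$
By (3.2), the location update preserves this form whenever the new plan lies in $G$. Put $u=(u_+,u_-)$, $v=(u,y)$ and $\zeta=(\lambda,v)$. In these coordinates, $f-f(\bar U)$ equals
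$$
g(\zeta)=\sum_\pm w_\pm(\lambda)\|u_\pm\|^2-2\sum_{l=1}^q\lambda_l\langle h_l,u\rangle+\sum_{l=1}^q\big(\lambda_ly_l^2-2\kappa_l\lambda_{l+1}y_l\big).
$$

**Step 3: a curve of almost critical points.** Write $\zeta=(\zeta',y_q)$. The quadratic part of $g$ is
$$
g_2=\omega\|u\|^2-2\sum_l\lambda_l\langle h_l,u\rangle-2\sum_{l<q}\kappa_l\lambda_{l+1}y_l.
$$
It does not involve $y_q$, and it is nondegenerate in $\zeta'$. To see this, suppose $\nabla g_2=0$. The $y$-derivatives give $\lambda_2=\dots=\lambda_q=0$. The derivatives in $u$ and $\lambda_1$ give $\omega u=\lambda_1h_1$ and $\langle h_1,u\rangle=0$, so $\lambda_1=0$ and $u=0$. The remaining derivatives give $y_1=\dots=y_{q-1}=0$.

By the implicit function theorem, there is a smooth curve $\gamma(s)$ through $0$, with last coordinate $s$, on which $\nabla_{\zeta'}g=0$. Moreover,
$$
\|\zeta-\gamma(y_q)\|\le C\|\nabla_{\zeta'}g(\zeta)\|\qquad\text{for }\zeta\text{ near }0.\tag{5.3}
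$$
Along $\gamma$ we have
$$
\kappa_l\lambda_{l+1}=\lambda_ly_l\quad(l<q),\qquad(w_+u_+,w_-u_-)=\sum_l\lambda_lh_l,
$$
$$
y_l^2=2\kappa_{l-1}y_{l-1}+2\langle h_l,u\rangle+\|u_{\epsilon_l}\|^2\quad(1\le l\le q),
$$
where the term containing $y_0$ is omitted.

As $s\to0$, the first two equations give $u=\lambda_1(h_1/\omega+o(1))$. The third, with $l=1$, gives $y_1^2=\lambda_1(2\|h_1\|^2/\omega+o(1))$. Hence $\lambda_1\asymp\|u\|\asymp y_1^2$. For $l=2,\dots,q$ in turn, it then gives
$$
y_l^2=2\kappa_{l-1}y_{l-1}+O(y_1^2)=(2\kappa_{l-1}+o(1))y_{l-1},
$$
because $y_1=O(|y_{l-1}|)$ by the preceding steps. Since $y_q=s$, we conclude that, as $s\downarrow0$,
$$
y_l\asymp s^{2^{q-l}},\qquad\lambda_l\asymp s^{p-2^{q-l+1}},\qquad\|u\|\asymp s^{p/2}.\tag{5.4}
$$
In particular, $\lambda_q\asymp s^{p-2}$. The only nonzero partial derivative on $\gamma$ is $\partial g/\partial y_q=2\lambda_qs$. Integrating it along the curve, we obtain
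$$
\|\nabla g(\gamma(s))\|\asymp s^{p-1},\qquad g(\gamma(s))\asymp s^p.\tag{5.5}
$$

**Step 4: an invariant curve.** Put $M=L^{\mathsf T}L\succ0$. If the plan is optimized over the affine space $\{z(\lambda)\}$, one iteration is the map $T(\lambda,v)=(\tilde\lambda,\tilde v)$ defined by
$$
\alpha M(\lambda-\tilde\lambda)=\nabla_\lambda g(\lambda,v),\qquad\rho(v-\tilde v)=\nabla_vg(\tilde\lambda,\tilde v).\tag{5.6}
$$
This map is smooth near $0$ and fixes $0$. Its derivative $A=DT(0)$ is given by (5.6) with $g_2$ in place of $g$. Thus $A=\operatorname{diag}(A',1)$. If $A\zeta=0$, the second equation gives $v=0$, and the first then gives $\lambda=0$. So $T$ is a local diffeomorphism.

Since $g_2$ is affine in $\lambda$ and convex in $v$, the linearized equations imply
$$
g_2(\zeta)-g_2(A\zeta)\ge c\|A\zeta-\zeta\|^2.
$$
Suppose that $\zeta_1+\mathrm i\zeta_2$ is an eigenvector of $A$ whose eigenvalue has modulus one. Then $g_2(A\zeta_1)+g_2(A\zeta_2)=g_2(\zeta_1)+g_2(\zeta_2)$, so $A$ fixes both $\zeta_1$ and $\zeta_2$. Fixed vectors are critical for $g_2$ and hence lie on the $y_q$-axis. It follows that $A'$ has no eigenvalue of modulus one. Let $\Gamma$ and $\chi$ be given by Fact B.

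We compare $\Gamma$ with $\gamma$. For small $s>0$, put $\Delta=\|T(\Gamma(s))-\Gamma(s)\|$, and let $\tilde\lambda_q$ be the $\lambda_q$-coordinate of $T(\Gamma(s))$. By (5.6), $\|\nabla g(\Gamma(s))\|\le C\Delta$. Hence (5.3) gives
$$
\|\Gamma(s)-\gamma(s)\|+|\tilde\lambda_q-\lambda_q(\gamma(s))|\le C\Delta.\tag{5.7}
$$
The last coordinate of (5.6) reads $\chi(s)=\rho s/(\rho+2\tilde\lambda_q)$. Since $\Gamma$ is Lipschitz near $0$,
$$
\Delta\le C|\chi(s)-s|\le Cs|\tilde\lambda_q|\le Cs(s^{p-2}+\Delta).
$$
Therefore $\Delta=O(s^{p-1})$. All exponents in (5.4) are at most $p-2$, so by (5.7) those relations also hold on $\Gamma$. Using (5.5) as well, we get
$$
s-\chi(s)\asymp s^{p-1},\qquad g(\Gamma(s))=g(\gamma(s))+O(s^{2p-2})\asymp s^p.\tag{5.8}
$$

**Step 5: the run.** Choose a small $s_0>0$ and put $s_{k+1}=\chi(s_k)$. By (5.8), $s_k\downarrow0$ and $s_{k+1}^{2-p}-s_k^{2-p}\asymp1$. Hence $s_k\asymp k^{-1/(p-2)}$. By (5.2) and (5.4), the plan corresponding to each $\Gamma(s_k)$ belongs to $G$.

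It remains to check that these points are iterates of Algorithm 1. From $(z,x)$, its first step returns the projection $\tilde z$ of $z-\Phi(x)/\alpha$ onto $\Omega$. As $(z,x)\to\bar U$, we have $\tilde z\to\bar z$, because $\bar U$ is critical. By (3.4) and Lemma 3.1, $\tilde z\in G$ for all $(z,x)$ near $\bar U$. So $\tilde z$ is the unique minimizer of the subproblem over $G$.

At $\Gamma(s_k)$, the minimizer over the larger affine space is the plan of $\Gamma(s_{k+1})$, which lies in $G$. The two minimizers therefore coincide. Thus the algorithm follows $\Gamma(s_k)$, and (5.1) follows from $\|\Gamma(s)\|\asymp s$ and (5.8). ∎

**Remark 5.1.** The slow convergence is not confined to empty atoms. By (5.4), the location error of the atoms $\pm$, whose weights tend to $\omega>0$, is of exact order $k^{-p/(2p-4)}$.

### 5.2 The case $q=m-1$

Let $N=1$ and let $P^1$ be the unit mass at the origin. Then $z=(w,w)$ and $f=\sum_iw_i\|x_i\|^2$. Start from
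$$
w^0=(1-\lambda_0,\lambda_0,0,\dots,0),\qquad x_1^0=0,\qquad x_2^0=(y_0,0),\qquad x_i^0=(1,0)\quad(i\ge3).
$$
Put $\beta=1/(4\alpha)$, and fix $y_0\in(0,1]$ with $2\beta y_0^2(\rho+1)<1$. Consider the recursion
$$
\lambda_{k+1}=\lambda_k-\beta y_k^2,\qquad y_{k+1}=\frac{\rho y_k}{\rho+2\max(\lambda_{k+1},0)}.
$$
As long as $\lambda_{k+1}\ge0$, it describes Algorithm 1. Indeed, the gradient of the weight subproblem at the proposed point is $(y_k^2/2,y_k^2/2,1,\dots,1)$, which satisfies the optimality conditions on the simplex.

We choose $\lambda_0\in[0,1]$ by a connectedness argument. Let $O_1$ be the set of values for which some $\lambda_k$ is negative. Let $O_2$ be the set of values for which some $k$ satisfies
$$
\lambda_k>0,\qquad2\beta y_k^2(\rho+\lambda_k)<\lambda_k^2.
$$
Both sets are relatively open, with $0\in O_1$ and $1\in O_2$. If the last display holds, induction gives
$$
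\lambda_l>\lambda_k/2,\qquad y_l^2\le y_k^2\Big(\frac\rho{\rho+\lambda_k}\Big)^{l-k}\qquad(l\ge k).
$$
Since $\{\lambda_k\}$ is decreasing, the two sets are disjoint. Hence some $\lambda_0$ belongs to neither.

For this value, all $\lambda_k$ are nonnegative, so $\sum_ky_k^2<\infty$ and $y_k\to0$. Then $\lambda_k\to0$, because $\lambda_0\notin O_2$. The limit $\bar U$ has $m-1$ empty atoms.

The positive numbers $d_k=\lambda_k+y_k$ satisfy $d_{k+1}\ge d_k-Cd_k^2$. So $1/d_{k+1}-1/d_k$ is bounded, and $d_k\ge c/k$. Together with Theorem 4.1(iii), this gives $\|U^k-\bar U\|\asymp1/k$. For a sufficiently large fixed integer $J$, we therefore have $\|U^k-U^{Jk}\|\ge c/k$. Inequality (2.1) gives $E_k\ge ck^{-3}$, and Theorem 4.1(iii) gives the matching upper bound. This completes the proof of Theorem 5.1. ∎

**Remark 5.2.** **(a)** In the last example, $\bar U$ is a global minimizer and the exceptional set $\mathcal E$ is empty. So $p=3$ is optimal in each of the three cases of Theorem 4.1(iii).

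**(b)** The ratio in Theorem 4.1(iv) is also optimal. Take one distribution with $m$ distinct points $a_i$ of masses $b_i$. Start from the diagonal plan, with $x_i^0\ne a_i$ close to $a_i$. The plan remains optimal and never changes, so
$$
x_i^k-a_i=\Big(\frac\rho{\rho+2b_i}\Big)^k(x_i^0-a_i).
$$
Along this run $E_k\asymp\operatorname{dist}(0,\partial\Psi(U^k))^2$. Hence the exponent $1/2$ for $q=0$ cannot be lowered either.

## 6 Conclusions

The iPAM method converges without any level set hypothesis, and in dimension $d\ge2$ its worst-case rate is now known for every number of atoms and every number of vanishing weights. Convergence slower than $1/k$ requires both exceptional input probabilities and a limit that is not a local minimizer. A mass-weighted proximal term makes the barycenter converge linearly in all cases.

The results are asymptotic, and our slow examples use specially chosen starting points and $2q$ distributions. We leave open the sharp rates for a fixed number of distributions, for $d=1$, and for random initialization.
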